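# MAP Inference by MWSS Is P-Complete When the Theta Bound Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP inference reduces to finding a maximum weight stable set (MWSS) in a nand Markov random field (NMRF). If the NMRF is perfect, the Lovász bound $\vartheta$ equals the optimum $\alpha$, which gives a polynomial-time algorithm. We show that this equality alone cannot give an efficient parallel algorithm unless P = NC. Computing $\alpha(G)$ is P-complete under logarithmic-space reductions for unweighted graphs promised to satisfy $\alpha(G)=\vartheta(G)$. In particular, $\vartheta$ is P-hard to compute even when it is an integer. Max-Cut with polynomially bounded weights is likewise P-complete when the Goemans–Williamson bound is promised to be within $1/4$ of the optimum. Under the stronger promise that $\alpha$ equals the clique cover number, we prove hardness under reductions using $O(\log^2 n)$ space. We do not prove hardness for perfect graphs themselves.

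## 1. Motivation: *MAP inference in parallel*

Given potentials $\psi_c$ on subsets $c$ of variables, maximum a posteriori (MAP) inference seeks a configuration maximizing $\sum_c\psi_c(x_c)$. Jebara (2009) reduced this problem to MWSS and observed that it is tractable if the resulting graph is perfect. Weller and Jebara (2013) and Weller (2015) determined the signed topologies of binary pairwise models for which the approach always succeeds: every block must be almost balanced.

An almost balanced model can also be solved by clamping one variable and computing two minimum cuts. If its potentials are polynomially bounded integers, this takes randomized polylogarithmic parallel time (Karp et al., 1986). The general algorithm for perfect graphs instead solves a semidefinite program (Grötschel et al., 1988). It needs only that the value of this program equals the optimum.

We ask *whether tightness of the semidefinite bound is enough for fast parallel inference*. The issue is precision. Parallel algorithms are known for several families of linear and semidefinite programs, with depth polynomial in $1/\epsilon$ for relative error $\epsilon$ (Luby and Nisan, 1993; Jain and Yao, 2011). The classical P-hardness proofs use exponentially large numbers or exponentially small gaps (Goldschlager et al., 1982; Trevisan and Xhafa, 1998). Computing an integer $\vartheta(G)$ lies between these regimes, since inverse polynomial precision suffices.

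## 2. Overview of the method

We encode the evaluation of a Boolean circuit as a MAP problem. A fractional solution may put some mass on a wrong value for a gate. In the obvious encoding this mass can double at each gate, so exponentially large weights are needed to control it. To avoid this:

- We encode the values computed so far by an error-correcting code.
- We use the code bits along a random expander walk as a *fingerprint*. The walk and its bits take only $O(\log n)$ bits to describe.
- We show that even a semidefinite solution can rarely have a wrong gate together with a correct fingerprint.
- We deduce that the mass on wrong fingerprints grows by a factor of only $1+4/n$ per gate.

## 3. Background: NMRFs and the theta bound

Suppose all potentials are nonnegative. The *NMRF* has a node $(c,a)$ of weight $\psi_c(a)$ for each factor $c$ and each configuration $a$ of its variables. Two nodes are adjacent if they disagree on some variable. *Pruning* deletes the nodes of weight zero.

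A *vector labelling* of a graph $G$ consists of real vectors $v_0$ and $v_u$, for $u\in V(G)$, such that

$$\|v_0\|=1,\qquad \langle v_0,v_u\rangle=\|v_u\|^2,\qquad \langle v_u,v_{u'}\rangle=0\quad\text{for } uu'\in E(G).$$

For weights $w\ge0$, let $\vartheta(G,w)$ be the maximum of $\sum_u w_u\|v_u\|^2$ over vector labellings. Let $\alpha(G,w)$ be the weight of a MWSS. We omit $w$ for unit weights, and write $\bar\chi(G)$ for the least number of cliques covering $V(G)$.

We use these standard facts (Lovász, 1979; Grötschel et al., 1988, Chapter 9):

- $\alpha(G)\le\vartheta(G)\le\bar\chi(G)$, with equality throughout if $G$ is perfect.
- $\vartheta$ is additive over disjoint unions, and can be approximated to any prescribed accuracy in polynomial time.
- $\vartheta(G)$ is the minimum of $\lambda_{\max}(Y)$ over symmetric matrices $Y$ with $Y_{uu'}=1$ whenever $u=u'$ or $uu'\notin E(G)$.

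Polynomially bounded weights can be removed as follows.

**Lemma 1.** *For positive integer weights $w$, form $G^w$ by replacing each node $u$ with $w_u$ pairwise nonadjacent copies. Then $\alpha(G^w)=\alpha(G,w)$ and $\vartheta(G^w)\le\vartheta(G,w)$. If a list of $k$ cliques of $G$ covers each $u$ at least $w_u$ times, then $\bar\chi(G^w)\le k$.*

*Proof.* A stable set containing one copy of $u$ can be extended to contain them all. Given a vector labelling of $G^w$, keep the longest vector among the copies of each node. This is a labelling of $G$ of at least the same value. For the last claim, assign the copies of $u$ to different members of the list that contain $u$. ∎

A *circuit* has gates $1,\dots,n$, each a constant or the NAND of two earlier gates. Write $x^*\in\mathbb F_2^n$ for the vector of gate values. Deciding whether $x_n^*=1$ is P-complete (Ladner, 1975; Greenlaw et al., 1995). We may assume $n\ge4$.

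We call a promise problem *P-complete* if it is solvable in polynomial time and every problem in P reduces in logarithmic space to instances satisfying its promise. An NC algorithm for such a problem would give P = NC.

## 4. Summary of results

**Theorem 1 (main result).** *Given an unweighted graph $G$ with $\alpha(G)=\vartheta(G)$ and an integer $k$, it is P-complete to decide whether $\alpha(G)\ge k$.*

Next consider binary pairwise models with only repulsive edges and no unary potentials, that is, Max-Cut. The relaxation of Goemans and Williamson (1995) has value

$$\mathrm{GW}=\max\sum_{\{a,b\}}w_{ab}\,\frac{1-\langle s_a,s_b\rangle}{2}\qquad\text{over unit vectors } s_a .$$

**Theorem 2.** *Given nonnegative integer edge weights written in unary, with $\mathrm{GW}\le\text{Max-Cut}+1/4$, and an integer $k$, it is P-complete to decide whether $\text{Max-Cut}\ge k$.*

**Corollary 3.** *For every fixed $\gamma>0$, it is P-hard to approximate $\vartheta$ within a factor $1+N^{-\gamma}$ on $N$-node graphs. The same holds for $\mathrm{GW}$ with polynomially bounded weights.*

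Perfect graphs satisfy the stronger identity $\alpha=\bar\chi$. With a larger reduction, we can impose this too.

**Theorem 4.** *From an $n$-gate circuit one can construct, in $O(\log^2 n)$ space, an integer $k$ and a graph $G$ with $2^{O(\log^2n)}$ nodes such that $\alpha(G)=\bar\chi(G)=k+x_n^*$. Hence, if $\alpha$ can be computed in polylogarithmic space on graphs with $\alpha=\bar\chi$, then every problem in P can be solved in polylogarithmic space.*

To our knowledge, P-hardness of $\vartheta$ or GW at inverse polynomial precision was not previously known.

## 5. Reduction to MWSS on an NMRF

*Idea:* the variables of the model are parities of gate values. Each factor records a few short lists of these parities.

### The code

Put $h=\lceil\sqrt{\log_2 n}\,\rceil$ and $d=\lceil\log n/\log h\rceil$. Let $b$ be the least even integer with $q:=2^b\ge2dh$. Both $db$ and $hb$ are $O(\log n)$.

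Identify the field $\mathbb F=\mathbb F_q$ additively with $\mathbb F_2^b$. Fix $H\subseteq\mathbb F$ of size $h$, and distinct points $z_1,\dots,z_n\in H^d$.

For $x\in\mathbb F_2^n$ and $0\le t\le n$, let $f_{t,x}:\mathbb F^d\to\mathbb F$ be the polynomial of degree less than $h$ in each variable that equals $x_i$ at $z_i$ for $i\le t$ and vanishes on the rest of $H^d$.

A *position* is a pair $p=(z,\beta)$ in $Q=\mathbb F^d\times\mathbb F_2^b$. Define

$$\varphi_{t,p}(x)=\beta\cdot f_{t,x}(z)\in\mathbb F_2 .$$

This is a linear form in $x$. We have $\varphi_{0,p}=0$, and

$$\varphi_{t,p}-\varphi_{t-1,p}\ \text{ is either the zero form or the form } x_t. \tag{1}$$

Each coordinate form $x_i$ equals $\varphi_{n,p}$ for some $p$.

### The expander

The number $|Q|=n^{O(1)}$ is a perfect square. Place on $Q$ the 8-regular Margulis–Gabber–Galil multigraph. Its transition matrix $A$ is symmetric and has norm at most $\lambda=5\sqrt2/8$ on the orthogonal complement of the constants (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). Neighbours are computed by fixed affine maps modulo $\sqrt{|Q|}$. Put

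$$\rho=\lambda^2+\tfrac34(1-\lambda^2)=\tfrac{121}{128},$$

and choose $\ell=O(\log n)$ with $\rho^{\ell-1}\le n^{-2}$.

### The factors

A *bundle* is a set of linear forms of one of three kinds:

- A *gate bundle* contains $x_t$ and the coordinate forms of the inputs of gate $t$.
- A *line bundle* contains all $\varphi_{t,(z,\beta)}$ with $z\in L$, for one time $t$ and one axis-parallel line $L\subseteq\mathbb F^d$.
- A *walk bundle* contains all $\varphi_{t,p}$ with $p$ on $\pi$, for one time $t$ and one expander walk $\pi$ with $\ell$ vertices.

There are $n^{O(1)}$ bundles. Each is spanned by $O(\log n)$ of the forms $\varphi_{t,p}$. For a line bundle, this holds because the values at $h$ points determine the polynomial on the line.

Let $W$ be a positive integer, fixed in Section 7. The model has one binary variable for each linear form in the scopes below.

- For every list of at most four bundles there is a factor whose scope is their span. It scores $W$ on each *linear* configuration, meaning one induced by some $x\in\mathbb F_2^n$. It scores zero otherwise.
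- For every gate there is a further *gate factor*, whose scope is the span of its gate bundle. It scores $W$ on linear configurations that satisfy the gate, and zero otherwise.
- In the gate factor of gate $n$, satisfying configurations with $x_n=1$ score $W+1$ instead.

Let $M$ be the number of factors, and let $(G_0,w)$ be the pruned NMRF. Scopes are subspaces, so two nodes are adjacent exactly when no $x\in\mathbb F_2^n$ induces both. The *true nodes*, those induced by $x^*$, form a stable set. Thus

$$\alpha(G_0,w)\ge WM+x_n^*. \tag{2}$$

A node is named by its factor and its values on $O(\log n)$ spanning forms. Any coefficient of any $\varphi_{t,p}$ can be computed in logarithmic space from the Lagrange interpolation formula. Linearity and adjacency can be tested by running through the $n^{O(1)}$ combinations of spanning forms. So $G_0$ can be constructed in logarithmic space.

## 6. Earlier results

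Several ingredients come from earlier work.

- Graphs of conflicting local assignments are the basis of the clique hardness reduction of Feige et al. (1996).
- Fortnow and Lund (1993) and Goldwasser et al. (2015) verify computations step by step through low-degree encodings. For deep circuits, either the evaluation point or the polynomial sent by the prover has superlogarithmic length. Recording both in a node gives a graph of superpolynomial size. Theorem 4 adapts this approach and adds an integer clique cover.
- Checking each step against a random reference sample is an idea from the no-signalling proofs of Kalai et al. (2014). Kalai et al. (2016) used those proofs to show hardness of approximating linear programs under polylogarithmic-space reductions.
- Amplification by expander walks is due to Ajtai et al. (1987); see also Alon et al. (1995). Sum-of-squares certificates for the distance of expander-based codes appear in Jeronimo et al. (2023).

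The new step is Lemma 4. It carries out the expander walk argument inside a vector labelling, with only four bundles in each factor. This keeps the reduction polynomial.

For perfect graphs themselves, Alizadeh (1991) gave a sublinear-time randomized parallel algorithm based on $\vartheta$. Ahmadi et al. (2026) recently gave a polynomial-time colouring algorithm based on counting walks.

## 7. Why the theta bound is tight

Fix any vector labelling of $G_0$, and give pruned nodes the zero vector. The vectors of one factor $c$ are mutually orthogonal. Hence $r_c=v_0-\sum_a v_{c,a}$ satisfies

$$\eta_c:=\|r_c\|^2=1-\sum_a\|v_{c,a}\|^2 .$$

Define

$$\eta=\max_c\eta_c,\qquad \xi=\max_c\sum_{a\text{ not true}}\|v_{c,a}\|^2,\qquad \Delta=\sqrt{\eta\,\xi}.$$

Here $\eta$ measures missing mass and $\xi$ measures wrong mass. We will prove that $\xi\le n^{O(1)}\eta$. All implied constants are absolute. In particular, they do not depend on $W$.

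### Error events

An *error event* is a set $B\subseteq\mathbb F_2^n$ with $x^*\notin B$. A factor $c$ *sees* $B$ if the forms in its scope determine membership in $B$. In that case let $v_c(B)$ be the sum of the vectors of its nodes that lie in $B$. Note that $\|v_c(B)\|^2\le\xi$.

For each error event seen by some factor, fix one such factor $c$. Write $v(B)=v_c(B)$ and $m(B)=\|v(B)\|^2$.

**Lemma 2.**

*(a) If $c$ sees $B$, then $\|v_c(B)-v(B)\|\le2\sqrt\eta$ and $\big|\|v_c(B)\|^2-m(B)\big|\le4\Delta$.*

*(b) If one factor sees $B_1,\dots,B_s$, and $\sum_i a_i\mathbf 1_{B_i}\ge0$ pointwise, then $\sum_i a_i\,m(B_i)\ge-4\Delta\sum_i|a_i|$.*

*(c) If one factor sees both $B$ and $B'$, then $|\langle v(B),v(B')\rangle-m(B\cap B')|\le8\Delta$.*

*(d) The event $V_t$ that gate $t$ is violated has $m(V_t)\le4\Delta$.*

*Proof.* (a) Let $c'$ be the factor fixed for $B$. Let $\Pi$ project orthogonally onto the span of the vectors of those nodes of $c$ and $c'$ that lie in $B$. The remaining nodes of $c$ and $c'$ are adjacent to all of these, so $\Pi$ annihilates their vectors. Therefore

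$$v_c(B)=\Pi(v_0-r_c),\qquad v_{c'}(B)=\Pi(v_0-r_{c'}).$$

The difference has norm at most $2\sqrt\eta$. Both vectors have norm at most $\sqrt\xi$, which gives the second bound.

(b) Within one factor, $B\mapsto\|v_c(B)\|^2$ is given by a nonnegative measure on its configurations. Apply (a) to each term.

(c) Within one factor, $\langle v_c(B),v_c(B')\rangle=\|v_c(B\cap B')\|^2$. By (a), passing to $v$ and $m$ changes each side by at most $4\Delta$.

(d) In the gate factor, every node in $V_t$ was pruned. Apply (a). ∎

### One position

For the next two lemmas, fix $1\le i\le t\le n$. Put

$$\Omega_i=\{x:x_i\ne x_i^*\},\qquad R_p=\{x:\varphi_{t,p}(x)=\varphi_{t,p}(x^*)\}.$$

Thus $\Omega_i$ says that gate $i$ is wrong, and $R_p$ says that position $p$ is right. Averages over positions are uniform.

**Lemma 3.** *If $B\subseteq\Omega_i$ is determined by three bundles, then*

$$\mathbb E_p\, m(B\cap R_p)\le\tfrac34\,m(B)+O(d\Delta).$$

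*Proof.* Let $Z_z=\{x:f_{t,x}(z)\ne f_{t,x^*}(z)\}$. Since $Z_{z_i}=\Omega_i$, we have $B\cap Z_{z_i}=B$.

Two distinct polynomials of degree less than $h$ agree at fewer than $h$ points. So for every axis-parallel line $L$ through $z$,

$$\mathbb E_{z'\in L}\,\mathbf 1_{B\cap Z_{z'}}\ge(1-h/q)\,\mathbf 1_{B\cap Z_z}.$$

One factor sees all these events: take the three bundles together with the line bundle of $L$. Lemma 2(b) therefore transfers the inequality to $m$, with error $O(\Delta)$.

Start at $z_i$ and resample the $d$ coordinates one at a time. The final point is uniform, and $(1-h/q)^d\ge1/2$. Hence

$$\mathbb E_z\,m(B\cap Z_z)\ge\tfrac12m(B)-O(d\Delta).$$

Finally, $\mathbb E_\beta\,\mathbf 1_{B\cap R_{(z,\beta)}}=\mathbf 1_B-\frac12\mathbf 1_{B\cap Z_z}$. Apply Lemma 2(b) once more and average over $z$. ∎

### A walk of positions

For a walk $\pi$, let $R_\pi=\bigcap_{p\in\pi}R_p$.

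**Lemma 4.** *For a uniformly random walk $\pi$ with $\ell$ vertices,*

$$\mathbb E_\pi\, m(\Omega_i\cap R_\pi)\le\frac{m(\Omega_i)}{n}+O(nd\Delta).$$

*Proof.* Write $B_\pi=\Omega_i\cap R_\pi$. For $1\le j\le\ell$, let $\mathcal W_j(p)$ be the distribution of a random walk with $j$ vertices starting at $p$. Define

$$u_j(p)=\mathbb E_{\pi\sim\mathcal W_j(p)}\,v(B_\pi),\qquad \bar u_j=\mathbb E_p\,u_j(p),\qquad N_j=\mathbb E_p\|u_j(p)\|^2 .$$

Every use of Lemma 2 below involves at most the gate bundle of $i$, two walk bundles and one line bundle. A shorter walk is covered by the bundle of any extension. So a common factor always exists.

By Lemma 2(c), for independent $\pi,\pi'\sim\mathcal W_j(p)$,

$$\|u_j(p)\|^2=\mathbb E\,m(B_\pi\cap B_{\pi'})+O(\Delta). \tag{3}$$

*Step 1: extend the walk.* Let $j<\ell$. A walk from $\mathcal W_{j+1}(p)$ consists of $p$ followed by a walk $\sigma$ with $j$ vertices from a random neighbour of $p$. For two independent choices $\sigma,\sigma'$, Lemma 2(c) gives

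$$\|u_{j+1}(p)\|^2=\mathbb E\,m(R_p\cap B_\sigma\cap B_{\sigma'})+O(\Delta),$$

$$\|(Au_j)(p)\|^2=\mathbb E\,m(B_\sigma\cap B_{\sigma'})+O(\Delta).$$

By Lemma 2(b), the first quantity is at most the second plus $O(\Delta)$. Now apply the spectral bound to each coordinate of the vector-valued function $u_j$. This yields

$$N_{j+1}\le\lambda^2N_j+(1-\lambda^2)\|\bar u_j\|^2+O(\Delta). \tag{4}$$

*Step 2: bound the mean.* For positions $p,p'$, put

$$y(p,p')=\mathbb E_{\pi\sim\mathcal W_j(p)}\,v(B_\pi\cap R_{p'}).$$

Take independent $\pi\sim\mathcal W_j(p)$ and $\pi'\sim\mathcal W_j(p')$. Since $B_\pi\subseteq R_p$ and $B_{\pi'}\subseteq R_{p'}$,

$$(B_\pi\cap R_{p'})\cap(B_{\pi'}\cap R_p)=B_\pi\cap B_{\pi'}.$$

Two applications of Lemma 2(c) show that

$$\langle y(p,p'),y(p',p)\rangle=\langle u_j(p),u_j(p')\rangle+O(\Delta).$$

Average over independent $p,p'$ and use Cauchy–Schwarz:

$$\|\bar u_j\|^2\le\mathbb E_{p,p'}\|y(p,p')\|^2+O(\Delta).$$

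To estimate the right side, now draw *both* $\pi$ and $\pi'$ independently from $\mathcal W_j(p)$. Then

$$\|y(p,p')\|^2=\mathbb E\,m(B_\pi\cap B_{\pi'}\cap R_{p'})+O(\Delta).$$

The event $B_\pi\cap B_{\pi'}$ lies in $\Omega_i$, is determined by three bundles, and does not depend on $p'$. Applying Lemma 3 to the average over $p'$, and then (3), gives

$$\|\bar u_j\|^2\le\tfrac34N_j+O(d\Delta). \tag{5}$$

*Step 3: iterate.* By (4) and (5), $N_{j+1}\le\rho N_j+O(d\Delta)$. By Lemma 2(b), $N_1\le m(\Omega_i)+O(\Delta)$. Summing the geometric series of errors gives

$$N_\ell\le m(\Omega_i)/n^2+O(d\Delta).$$

Finally, $B_\pi\subseteq\Omega_i$ and $\|\bar u_\ell\|^2\le N_\ell$. So Lemma 2(c) gives

$$\mathbb E_\pi\, m(B_\pi)=\langle\bar u_\ell,v(\Omega_i)\rangle+O(\Delta)\le\frac n2N_\ell+\frac{m(\Omega_i)}{2n}+O(\Delta).$$

Substituting the bound on $N_\ell$ completes the proof. ∎

### The whole circuit

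**Lemma 5.** *There is an absolute integer constant $K$ such that $\xi\le n^K\eta$.*

*Proof.* Let $D_{t,\pi}$ be the event that $\varphi_{t,p}(x)\ne\varphi_{t,p}(x^*)$ for some $p$ on $\pi$. Put $\epsilon_t=\mathbb E_\pi\,m(D_{t,\pi})$, averaging over walks with $\ell$ vertices. Then $\epsilon_0=0$.

For $i\le t$, Lemmas 2(b) and 4 give

$$m(\Omega_i)\le\epsilon_t+m(\Omega_i)/n+O(nd\Delta).$$

Thus $m(\Omega_i)\le2\epsilon_t+O(nd\Delta)$. Substituting back into Lemma 4,

$$\mathbb E_\pi\,m(\Omega_i\setminus D_{t,\pi})\le2\epsilon_t/n+O(nd\Delta). \tag{6}$$

Suppose gate $t$ has inputs $i,j<t$. If both inputs are right and the gate is satisfied, then $x_t$ is right. By (1),

$$D_{t,\pi}\subseteq D_{t-1,\pi}\ \cup\ V_t\ \cup\ (\Omega_i\setminus D_{t-1,\pi})\ \cup\ (\Omega_j\setminus D_{t-1,\pi}).$$

For a constant gate, omit the last two terms. The gate bundle of $t$ and the walk bundle of $(t-1,\pi)$ together determine all these events. Lemma 2(b), Lemma 2(d) and (6) now give

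$$\epsilon_t\le(1+4/n)\,\epsilon_{t-1}+O(nd\Delta).$$

Hence $\epsilon_t=O(n^2d\Delta)$ for all $t$.

The event that a single form $\varphi_{t,p}$ is wrong lies in $D_{t,\pi}$ for every walk $\pi$ starting at $p$. Its mass is therefore at most $|Q|\epsilon_t+O(\Delta)$.

Every scope is spanned by $O(\log n)$ such forms, and a node that is not true is wrong on at least one of them. A union bound within the factor, with Lemma 2(a), gives $\xi\le n^{O(1)}\Delta=n^{O(1)}\sqrt{\eta\xi}$. The claim follows. ∎

**Proof of Theorem 1.** Set $W=n^K$. In the gate factor of gate $n$, the nodes with $x_n=1$ have total mass at most $x_n^*+\xi$. So every vector labelling has value at most

$$W\sum_c(1-\eta_c)+x_n^*+\xi\ \le\ WM-W\eta+x_n^*+\xi\ \le\ WM+x_n^*.$$

By (2) and Lemma 1, the unweighted graph $G=G_0^w$ satisfies

$$\alpha(G)=\vartheta(G)=WM+x_n^*.$$

It can be constructed in logarithmic space, so taking $k=WM+1$ proves hardness. The problem is solvable in polynomial time by approximating $\vartheta(G)$ and rounding. ∎

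## 8. Application to binary pairwise models

*Idea:* a repulsive $K_4$ enforces one orthogonality constraint approximately.

**Proof of Theorem 2.** Take $G$ from Theorem 1. Delete its isolated nodes, which lowers $\alpha$ and $\vartheta$ equally. Let $\nu$ be the number of nodes remaining, and put $\Lambda=9\nu^4$.

The Max-Cut instance has a root $0$, the nodes of $G$, and a new node for each edge of $G$. For each edge $e=uu'$, add weight $\Lambda$ to all six pairs in $\{0,u,u',e\}$. Then subtract $1$ from the weight of $\{0,u\}$ for each $u\in V(G)$. All weights are nonnegative and polynomially bounded.

Given unit vectors $s_a$, put $v_a=(s_0+s_a)/2$. Then $v_0=s_0$ and $\langle v_0,v_a\rangle=\|v_a\|^2$. Define

$$r_e=v_u+v_{u'}+v_e-v_0=\tfrac12(s_0+s_u+s_{u'}+s_e).$$

The six pairs belonging to $e$ contribute $\Lambda(4-\|r_e\|^2)$. So the objective is

$$C+X-\Lambda\sum_e\|r_e\|^2,\qquad C=4\Lambda|E(G)|-\nu,\qquad X=\sum_{u\in V(G)}\|v_u\|^2 .$$

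A maximum stable set gives a cut with every $r_e=0$, of value $C+\alpha(G)$.

For the upper bound, let $\kappa=\max_e\|r_e\|\le2$. The vector $a=v_0-v_e$ satisfies $\|a\|^2=\langle v_0,a\rangle\le1$. Expanding the squared norms in $v_u+v_{u'}=a+r_e$ gives

$$2\langle v_u,v_{u'}\rangle=2\langle a,r_e\rangle+\|r_e\|^2-\langle v_0,r_e\rangle .$$

Thus $|\langle v_u,v_{u'}\rangle|\le3\kappa$ on every edge.

Write $\vartheta=\vartheta(G)$, and let $Y$ be an optimal matrix from Section 3. The matrix $\vartheta I-Y$ is positive semidefinite with diagonal $\vartheta-1$, so $|1-Y_{uu'}|\le\vartheta$. Moreover $1-Y_{uu'}$ vanishes except on edges. Hence

$$X^2\le\Big\|\sum_u v_u\Big\|^2\le\sum_{u,u'}Y_{uu'}\langle v_u,v_{u'}\rangle+3\nu^2\vartheta\kappa\le\vartheta X+3\nu^2\vartheta\kappa .$$

If $X\ge\vartheta$, dividing by $X$ gives $X\le\vartheta+3\nu^2\kappa$. This bound is immediate otherwise. Since $3\nu^2\kappa-\Lambda\kappa^2\le1/4$ and $\vartheta=\alpha(G)$, we obtain

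$$C+\alpha(G)\le\text{Max-Cut}\le\mathrm{GW}\le C+\alpha(G)+\tfrac14 .$$

By integrality, $\text{Max-Cut}=C+\alpha(G)$. This proves both the promise and hardness. Approximating GW and rounding solves the problem in polynomial time. ∎

**Proof of Corollary 3.** In both reductions, the values for $x_n^*=0$ and $x_n^*=1$ are separated by a relative gap of $n^{-O(1)}$. Both bounds are additive over disjoint unions. Taking polynomially many copies preserves the gap and makes $N^{-\gamma}$ sufficiently small. ∎

## 9. Hardness with a tight clique cover

*Idea:* over a field of polynomial size, one evaluation of a low-degree encoding is already a good fingerprint. The proof then needs only clique inequalities, but a position takes $O(\log^2n)$ bits.

**Proof of Theorem 4.** Put $d=\lceil\log_2n\rceil$. Choose a prime $q=O(dn)$ with $s:=q-2\ge2d(n+1)$, and let $\Theta=\mathbb F_q\setminus\{1,2\}$.

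Assign distinct points $z_t\in\{0,1\}^d$ to the gates. Let $\delta_t$ be the multilinear polynomial over $\mathbb F_q$ that is $1$ at $z_t$ and $0$ on the rest of $\{0,1\}^d$. Put $f_t=\sum_{i\le t}x_i^*\delta_i$.

For a NAND gate $t$ with inputs $i,j$, put $o_t(a,a')=1-aa'$. For a constant gate, let $o_t$ be that constant and put $i=j=1$. In both cases,

$$f_t(z)=f_{t-1}(z)+\delta_t(z)\,o_t\big(f_{t-1}(z_i),f_{t-1}(z_j)\big).$$

Let $\gamma_{t,z}$ be the curve of degree at most two that takes the values $z,z_i,z_j$ at $0,1,2$. For each $\theta\in\Theta$, the map $z\mapsto\gamma_{t,z}(\theta)$ is a bijection of $\mathbb F_q^d$.

*The graph.* For each $1\le t\le n$ and $z\in\mathbb F_q^d$, create a clique called a *cluster*. Its nodes are the triples $(t,z,g)$, where $g$ is a univariate polynomial of degree at most $2d$. For $t=1$, allow only $g=0$. The *value* of a node is

$$g(0)+\delta_t(z)\,o_t(g(1),g(2)).$$

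For $t\ge2$ and $\theta\in\Theta$, join $(t,z,g)$ to every node of cluster $(t-1,\gamma_{t,z}(\theta))$ whose value differs from $g(\theta)$. Give every node weight $W=4ns$. Add $1$ to the weight of each node of value $1$ in the output cluster $(n,z_n)$.

The *true node* of a cluster has $g=f_{t-1}\circ\gamma_{t,z}$, and its value is $f_t(z)$. The true nodes form a stable set of weight $WM+x_n^*$, where $M=nq^d$.

*The cover.* For $t\ge2$ and $\theta\in\Theta$, put $z'=\gamma_{t,z}(\theta)$. Let $K_{t,z,\theta}$ consist of:

- the nodes $(t,z,g)$ with $g(\theta)\ne f_{t-1}(z')$;
- the nodes of cluster $(t-1,z')$ with value $f_{t-1}(z')$.

This is a clique containing exactly one true node.

Set $\mu_{n+1}=0$ and $\mu_t=\lceil(s\mu_{t+1}+1)/(s-2d)\rceil$ for $t=n,\dots,2$. Then $\mu_t\le(1+1/n)\mu_{t+1}+2$, so $\mu_t<4n$. Take $\mu_t$ copies of each $K_{t,z,\theta}$, and $W-s\mu_{t+1}$ copies of each cluster $(t,z)$.

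By the bijection above, a true node at time $t$ lies in exactly $s\mu_{t+1}$ of the cliques taken at time $t+1$. It lies in no $K_{t,z,\theta}$. So it is covered exactly $W$ times. Each clique in the list contains exactly one true node, so the list has $WM$ members.

Any other node has a polynomial that differs from the true one at $s-2d$ or more points of $\Theta$. It is therefore covered at least

$$\mu_t(s-2d)+W-s\mu_{t+1}\ge W+1$$

times.

If $x_n^*=1$, add one more copy of the output cluster. We have now covered all weights using $WM+x_n^*$ cliques. Lemma 1 gives an unweighted graph with $\alpha=\bar\chi=WM+x_n^*$.

Node names have $O(d\log q)=O(\log^2n)$ bits, and adjacency is computable in that space. The last assertion follows by composing space-bounded algorithms. ∎

## 10. Conclusion

- Tightness of the theta bound makes MWSS tractable, but the resulting problem is P-complete, even without weights.
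- Unless P = NC, neither $\vartheta$ nor the Goemans–Williamson bound can be computed to relative error $\epsilon$ in parallel time polylogarithmic in the input size and $1/\epsilon$, using polynomially many processors.
- An integer clique cover matching the optimum still leaves the problem hard, under the larger reductions of Theorem 4.

We have not shown that MWSS on *perfect* graphs with small weights is P-hard. Our identities concern one graph, whereas perfection requires them for every induced subgraph. Under the complexity assumptions above, a fast parallel algorithm for perfect NMRFs would have to use more than $\alpha=\vartheta=\bar\chi$. We also leave open whether Theorem 4 holds under logarithmic-space reductions.
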